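# Chebyshev Iteration Is an Order-Optimal Column-Block Eigensolver When Blocks Far Exceed Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic eigensolvers read a symmetric $n\times n$ matrix a few columns at a time, in the hope of touching it less often than Krylov methods do. We prove that in the worst case they gain at most a constant factor, provided that a column block is much larger than their memory. Let the matrix have norm at most one and eigengap $\tau$, let the error of a warm start be reduced from $\delta$ to $\epsilon$, and put $q=\tau^{-1/2}\log(\delta/\epsilon)$. A solver may choose adaptively among $L$ equal column blocks and process each block arbitrarily, keeping $S$ bits between reads. If $n^2/L\ge q^8(S+n\log_2L)$, it needs $\Omega(Lq)$ block reads. Chebyshev iteration attains this order when the location of the gap is known and its iterates fit in memory. Analogous bounds hold for non-adaptively sampled mini-batches, for non-adaptive coordinate methods with short updates, and for positive definite linear systems. The proof makes no linearity, span or matrix-vector oracle assumption.

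## 1 INTRODUCTION

The leading $k$-dimensional eigenspace of a symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ is obtained by solving

$$\max_{\mathbf X\in\mathrm{St}(n,k)}\ \tfrac12\mathrm{tr}(\mathbf X^\top\mathbf A\mathbf X),\tag{1}$$

where $\mathrm{St}(n,k)$ is the set of $n\times k$ matrices with orthonormal columns. Suppose that $\|\mathbf A\|\le1$ and the eigengap is $\tau$. Chebyshev iteration reduces the subspace error from $\delta$ to $\epsilon$ in $O(q)$ passes over $\mathbf A$, where

$$q=\tau^{-1/2}\log(\delta/\epsilon).$$

Xu, Ke and Gao (2017) developed a variance reduced Riemannian solver, SVRRG-EIGS, for the case where $\mathbf A$ is given without a factorization. They split $\mathbf A$ into $L$ column blocks, sample one block per step, and measure progress in passes. Their guarantee consists of $O(\log\frac1\epsilon)$ full gradients and $O(\tau^{-2}\log\frac1\epsilon)$ sampled steps. This suggests that a fine partition could remove the eigengap from the pass count. However, the hidden constants involve the sampling noise, which grows with $L$.

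We ask whether any solver can realize such a gain. It might use a better control variate, exploit the geometry, choose blocks greedily, or solve an arbitrary subproblem on each block. Oracle lower bounds do not settle the question, because a solver that holds a block sees its entries. Bounds on the number of sequential passes would not settle it either, because the solver can switch between blocks far more than $q$ times.

Our results are as follows. They assume $k\le n/6$, $\tau\le1/16$, $\delta\le1/2$, and that $\epsilon/\delta$ is below an absolute constant.

- A solver that chooses adaptively among $L\ge2$ equal column blocks and keeps $S$ bits between reads needs $\Omega(Lq)$ reads, whenever $n^2/L\ge q^8(S+n\log_2L)$. This is tight when the gap location is known and $S$ suffices for Chebyshev iteration. For $q=n^{o(1)}$ and $S=n^{1+o(1)}$, the bound covers blocks of $n^{\beta}$ columns for every fixed $0<\beta<1$.
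- A bound of $\Omega(nq)$ column reads holds for non-adaptive sampling, with batches scanned in index order, if each batch has at least $2q^8$ times as many entries as the solver has bits of memory. It also holds for non-adaptive single-column methods whose updates have at most $n/q^8$ bits.
- Under the same restrictions, positive definite systems of condition number $\kappa$ require $\Omega(n\sqrt\kappa\log\frac1\epsilon)$ column reads.

All three follow from Theorem 5.5.

## 2 RELATED WORK

SVRRG-EIGS builds on VR-PCA (Shamir, 2016). Shift-and-invert methods (Garber et al., 2016; Allen-Zhu and Li, 2016) and coordinate methods (Lei et al., 2016) improve on full passes for favorable inputs. Bhattacharjee et al. (2026) use column sampling to approximate eigenvectors in sublinear time. Our bound concerns the worst case for a given norm and gap, so it is consistent with gains under additional structure.

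Tight lower bounds are known when $\mathbf A$ is accessed through matrix-vector products. See Simchowitz et al. (2018) for eigenvectors, and Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026) for linear systems. Woodworth and Srebro (2016) treat finite sums with gradient and proximal oracles. These results restrict what can be computed from the data. The memory lower bounds of Dagan et al. (2019) and Sharan et al. (2019) allow arbitrary computation, but they concern a single pass over a stream. Here the computation is arbitrary, data are revisited adaptively, and by symmetry different blocks share entries.

Several ingredients are borrowed. Our instance is a matrix-valued version of the tridiagonal quadratic in Nesterov (2004). Arjevani and Shamir (2015) divided the links of such a chain between two machines, for algorithms with span restrictions. Revealing intermediate values is standard in pointer chasing (Nisan and Wigderson, 1993). Lemma 4.1 adapts the ideas of presampling (Unruh, 2007; Coretti et al., 2018) and pinning (Montanari, 2008; Raghavendra and Tan, 2012). The main new step is Lemma 5.4, which controls partial reads of a dense matrix with no multiplicative loss. This matters because the step is iterated $\Theta(q)$ times.

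## 3 PRELIMINARIES

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf A$, and let $\mathbf U$ contain its top $k$ eigenvectors. As in Xu et al. (2017), the error is

$$\Theta(\mathbf X)=k-\|\mathbf U^\top\mathbf X\|_F^2.$$

An *instance* consists of a symmetric $\mathbf A$ with $\|\mathbf A\|\le1$, a number $\lambda$ with $\lambda_{k+1}\le\lambda\le\lambda_k-\tau$, and a start $\mathbf X_0$ with $\Theta(\mathbf X_0)\le\delta$. The solver receives $\lambda$ and $\mathbf X_0$ for free. It *succeeds* if its output $\mathbf X\in\mathrm{St}(n,k)$ has $\Theta(\mathbf X)\le\epsilon$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_D$ for the orthogonal projector onto $D$. For a random vector, $\|g\|_{L^2}=(\mathbb E|g|^2)^{1/2}$.

### 3.1 COLUMN SOLVERS

A *two-sided column solver* has a random seed and a fixed split $[n]=N_0\sqcup N_1$ with $|N_0|,|N_1|\ge n/3$. Step $t$ proceeds as follows.

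1. Using the seed and its earlier notes, the solver either stops or chooses a set $B_t$ contained in $N_0$ or in $N_1$.
2. It sees the exact columns $\mathbf A_{:,B_t}$ and performs any measurable computation, with unlimited workspace.
3. It writes a note and discards everything except its notes and seed.

The output is a function of the notes, the seed and the free data. The *cost* is $\sum_t|B_t|$. The solver has *record size* $C$ and *schedule size* $\Lambda$ if, for each seed and over all instances, the sequence of notes takes at most $2^C$ values and the schedule $\sigma=(B_1,B_2,\dots)$ takes at most $2^\Lambda$ values.

Old notes are never erased, so a memory-bounded algorithm is modeled by writing its memory state as each note. Non-adaptive sampling has $\Lambda=0$.

### 3.2 INFORMATION

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. We use the chain rule and two of its consequences. First, $I(Y;R\mid Z,f(Y,Z))\le I(Y;R\mid Z)$. Second, adjoining a discrete variable $J$ to either argument or to the conditioning increases mutual information by at most $H(J)$.

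A variable is *generated from* $Z$ if it is a function of $Z$ and of new independent randomness. Every conditional distribution below can be sampled in this way.

The uniform law $\pi$ on the unit sphere of a $d$-dimensional subspace satisfies $\mathbb E_\pi e^{\langle g,\theta\rangle}\le e^{|g|^2/2d}$. The Donsker–Varadhan inequality, optimized over the scale of $g$, then gives for every law $\pi'$

$$|\mathbb E_{\pi'}\langle g,\theta\rangle|\le|g|\sqrt{2\,\mathrm{KL}(\pi'\|\pi)/d}.\tag{2}$$

## 4 PARTIALLY READ ROTATIONS

This section describes what can be predicted about a random rotation from a short record and a few of its rows and columns.

For $Q\in O(m)$ and $F,F'\subseteq[m]$, define the exposed data and the exposed subspace by

$$K=\big((Qe_i)_{i\in F},(Q^\top e_j)_{j\in F'}\big),\qquad W=\mathrm{span}\{e_i,\ Q^\top e_j: i\in F,\ j\in F'\}.$$

Given the index sets, $K$ determines $W$ and the restriction of $Q$ to $W$. The first lemma says that a short record is worth only a few more exposed directions.

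**Lemma 4.1.** *Let $Q$ be Haar distributed on $O(m)$ and jointly distributed with a variable $Z$ and a vector $v$, $|v|\le1$. Let $F,F'$ be functions of $Z$, and let $r\ge1$ be an integer with $|F|+|F'|+r\le m/2$.*

*There is an integer $0\le j<r$, depending only on the joint law, with the following property. Let $\Xi$ be a list of $j$ vectors which, together with $v$, are i.i.d. given $(Z,Q)$. Put $D=W+\mathrm{span}\,\Xi$. Then every random vector $g$ with $\|g\|_{L^2}\le1$ satisfies*

$$|\mathbb E\langle g,QP_{D^\perp}v\rangle|\le2\sqrt{\chi/m},$$

*where*

$$\chi=\frac{I(Q;Z)}r+I(Q;v\mid Z)+I(Q;g\mid Z,K,\Xi,v).$$

*Proof.* Let $v_1,\dots,v_r$ be i.i.d. copies of $v$ given $(Z,Q)$. Compare the true law with the reference law in which $Q$ is independent of $(Z,v_1,\dots,v_r)$. By conditional independence, their relative entropy is

$$I(Q;Z,v_1,\dots,v_r)\le I(Q;Z)+rI(Q;v\mid Z).$$

Reveal $(Z,v_1,\dots,v_r)$, then $K$, and then $Qv_1,\dots,Qv_r$ in order. Put $D_j=W+\mathrm{span}(v_1,\dots,v_j)$. Under the reference law, just before $Qv_{j+1}$ is revealed, $Q$ is known on $D_j$ and is a uniformly random isometry from $D_j^\perp$ to $(QD_j)^\perp$. This follows from Haar invariance, by exposing one image or preimage at a time. Hence

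$$Qv_{j+1}=QP_{D_j}v_{j+1}+|P_{D_j^\perp}v_{j+1}|\,\theta,$$

where $\theta$ is uniform on the sphere of a known subspace of dimension at least $m/2$.

By the chain rule, there is a $j<r$ for which the expected conditional relative entropy of $Qv_{j+1}$ is at most $I(Q;Z)/r+I(Q;v\mid Z)$. The reference conditional law does not involve $v_{j+2},\dots,v_r$, so by convexity we may drop them from the conditioning.

Identify $(v_1,\dots,v_j)$ with $\Xi$ and $v_{j+1}$ with $v$. Conditioning also on $g$ increases the expected relative entropy by

$$I(Qv;g\mid Z,K,\Xi,Q\Xi,v)\le I(Q;g\mid Z,K,\Xi,v).$$

It is therefore at most $\chi$. Apply (2) conditionally, and then Cauchy–Schwarz. ∎

A single rotation transmits its exposed subspace perfectly. A product of three does not. Fix $\zeta=10^{-4}$.

**Lemma 4.2.** *Let $Q_1,Q_2,Q_3$ be independent Haar matrices. With probability at least $1-e^{-m/20}$,*

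$$\|P_{W_3}Q_2Q_1P_{W_1}\|\le1/\sqrt2$$

*simultaneously for all exposed subspaces $W_1$ of $Q_1$ and $W_3$ of $Q_3$ whose four index sets each have size at most $\zeta m$.*

*Proof.* Condition on $Q_1,Q_3$. There are at most $(e/\zeta)^{4\zeta m}$ choices of index sets. For each choice, the unit spheres of $Q_1W_1$ and $W_3$ have $\frac14$-nets of size at most $9^{2\zeta m}$. The norm is at most twice the largest value of $\langle u,Q_2u'\rangle$ over these nets. Each value exceeds $1/3$ with probability at most $e^{-m/18}$. The union bound gives $(9e/\zeta)^{4\zeta m}e^{-m/18}\le e^{-m/20}$. ∎

## 5 A HARD EIGENPROBLEM

We now assemble such rotations into an instance of Problem (1). Throughout this section, $c>0$ is a sufficiently small absolute constant, and

$$k\le\frac n6,\quad \tau\le\frac1{16},\quad\delta\le\frac12,\quad\epsilon\le c\delta,\quad1\le C\le\frac{cn^2}{q^7},\quad\Lambda\le\frac{cn}{q^3}.\tag{3}$$

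In particular, $q\ge4\log(1/c)$ is large and $n\ge q^{7/2}/\sqrt c$. Set

$$\ell=2\Big\lfloor\frac q{64}\Big\rfloor,\quad m=\Big\lfloor\frac n{12\ell}\Big\rfloor,\quad\eta=\frac1{700\ell},\quad\nu=\eta^2m,\quad r=\Big\lfloor\frac{\nu}{\log(3/\eta)}\Big\rfloor.$$

Then $m\ge n/q$, $\nu\ge n/(500q^3)$ and $r\ge\nu/(2\sqrt q)$. For small $c$ it follows that

$$C\le r\nu,\quad\Lambda\le\nu,\quad r\log(3/\eta)\le\nu,\quad 1\le r\le m/4,\quad\nu\ge20.\tag{4}$$

**Layers.** We use $4\ell$ disjoint *layers*, each consisting of $m$ coordinates outside $[k]$. Layers $4p-3,\dots,4p$ form *stage* $p$ and lie on side $p\bmod2$. Each side has at least $n/6\ge2\ell m$ available coordinates, among which its layers are placed uniformly at random.

**Links.** For each stage, draw independent Haar matrices $Q_{p,1},Q_{p,2},Q_{p,3}\in O(m)$. The link $R_l$ from layer $l-1$ to layer $l$ is given by

$$R_{4p-3}=\mathbf I,\qquad R_{4p-3+i}=Q_{p,i}\quad(i=1,2,3).$$

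Let $Y_0$ and $Y_1$ be the collections of Haar matrices on the two sides. Fix a unit vector $x_0\in\mathbb R^m$ and put

$$x_p=Q_{p,3}Q_{p,2}Q_{p,1}\,x_{p-1}.$$

**The matrix.** Let $\rho=1-2\sqrt\tau$ and $a^2=\delta(1-\rho^2)$. Write $s$ for the first coordinate and $y=(y_1,\dots,y_{4\ell})$ for the layers. Define

$$\mathbf M(s,y)=(y_1-asx_0,\ y_2-\rho R_2y_1,\ \dots,\ y_{4\ell}-\rho R_{4\ell}y_{4\ell-1}).$$

On these coordinates let $\mathbf A=\mathbf I-\frac14\mathbf M^\top\mathbf M$. Let $\mathbf A_{ii}=1$ for $2\le i\le k$, and set all remaining entries to zero. Take $\lambda=1-\tau$ and $\mathbf X_0=[e_1,\dots,e_k]$.

**Lemma 5.1.** *Every realization is an instance with $\mathbf A\succeq0$. For a fixed placement, the columns in $N_i$ depend only on $Y_i$. Moreover, a successful output determines a vector $\hat y$ with $|\hat y-y^\star|^2\le3\epsilon$, where*

$$y^\star_l=a\rho^{l-1}R_l\cdots R_1x_0.$$

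*Proof.* We have $\|\mathbf M\|\le2$. The restriction of $\mathbf M$ to $s=0$ is square, with smallest singular value at least $1-\rho$. Thus $\mathbf M\mathbf M^\top\succeq4\tau\mathbf I$, and $\ker\mathbf M$ is spanned by $u=(1,y^\star)$. The top eigenspace of $\mathbf A$ is $\mathrm{span}(u,e_2,\dots,e_k)$, with eigenvalue one. The rest of the spectrum lies in $[0,1-\tau]$. Also $\Theta(\mathbf X_0)\le|y^\star|^2<\delta$.

The diagonal layer blocks of $\mathbf A$ are multiples of the identity. So a column in layer $l$ reveals only one row of $R_l$ and one column of $R_{l+1}$. All links between different sides are identities, which proves the second claim.

Finally, $\mathbf U\mathbf U^\top e_1=u/|u|^2$, where $|u|^2\le3/2$ is deterministic. Success implies $\|\mathbf X\mathbf X^\top-\mathbf U\mathbf U^\top\|\le\sqrt\epsilon$. Take $\hat y$ to be the layer coordinates of $|u|^2\mathbf X\mathbf X^\top e_1$. ∎

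### 5.1 THEORETICAL ANALYSIS

Suppose that a solver satisfying (3) always has cost at most $cnq$ and succeeds on every instance with probability at least $1/2$. We derive a contradiction.

Put $\gamma=\zeta/40$ and cut the run into phases $w=1,2,\dots$. Call side $w\bmod2$ the *guarded side* of phase $w$. The phase is the longest, possibly empty, run of subsequent steps that reads at most $\gamma n$ columns on its guarded side. Reads on the other side are unrestricted.

A step that would overflow one phase is executed in the next. Hence any two consecutive phases that do not finish the run read more than $\gamma n$ columns. The run therefore ends within $\bar w=2\lceil cq/\gamma\rceil$ phases.

**Lemma 5.2.** *There are a seed and a placement with the following two properties. The solver succeeds with probability at least $1/4$ over $(Y_0,Y_1)$. In every phase, it reads at most $\zeta m$ distinct columns of each layer on the guarded side.*

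*Proof.* Fix a seed, one of its possible schedules, a phase and a guarded layer. The layer is a random $m$-subset of at least $n/6$ coordinates. It contains at least $\zeta m$ of the $\gamma n$ or fewer columns read with probability at most

$$(6e\gamma/\zeta)^{\zeta m}\le2^{-\zeta m}.$$

For each seed, the second property thus fails with probability at most $2^\Lambda\cdot\bar w\cdot4\ell\cdot2^{-\zeta m}$. This is at most $1/4$, because $\Lambda\le\nu\le\zeta m/2$, $4\ell\bar w\le q^2$ and $m\ge q^{5/2}$. Averaging over seeds and placements finishes the proof. ∎

Fix this seed and placement. Let $\Pi_w$ consist of the notes written in phases $1,\dots,w$ together with the **entire** schedule $\sigma$.

**Lemma 5.3.** *For all $w$ and $p$,*

$$H(\Pi_w)\le r\nu,\qquad I(Y_0;Y_1\mid\Pi_w,x_0,\dots,x_p)\le\nu.$$

*Proof.* The full record determines $\Pi_w$, so $H(\Pi_w)\le C\le r\nu$.

Each note is a function of earlier notes and one of $Y_0,Y_1$. The notes written so far also determine whether a phase has ended. Thus, given the notes of the first $w$ phases, the consistent inputs form a product set, and $Y_0,Y_1$ remain independent. Revealing $x_1,\dots,x_p$ in order preserves this, because each is a function of its predecessor and one side. Finally, revealing $\sigma$ creates at most $H(\sigma)\le\Lambda\le\nu$ mutual information. ∎

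Our potential measures how well $x_p$ can be predicted after phase $w$, with generous help. Call $g$ *$(p,w)$-admissible* if $\|g\|_{L^2}\le1$ and $g$ is a function of

- $\Pi_w$ and $x_0,\dots,x_{p-1}$;
- all Haar matrices on the side that does not contain stage $p$;
- auxiliary randomness $\omega$ independent of $(Y_0,Y_1)$;
- a discrete hint $J$ with $H(J)\le3\nu$, which may depend on everything.

Define

$$\alpha_p(w)=\sup\{\mathbb E\langle g,x_p\rangle: g\text{ is }(p,w)\text{-admissible}\}\le1.$$

The vector $x_p$ is uniform on the sphere and independent of the earlier $x_i$, the other side and $\omega$. Since $\Pi_0=\sigma$ and $H(\sigma,J)\le4\nu$, inequality (2) gives

$$\alpha_p(0)\le3\eta.\tag{5}$$

The next lemma is the core of the argument. Knowledge of $x_{p-1}$ from earlier phases may pass through a guarded stage in full. Of the knowledge acquired in the current phase, at most half passes.

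**Lemma 5.4.** *Let $p\ge2$. Suppose that either $w'=w$, or $w'=w+1$ and stage $p$ lies on the guarded side of phase $w'$. Then*

$$\alpha_p(w')\le\sqrt{\tfrac12\alpha_{p-1}(w)^2+\tfrac12\alpha_{p-1}(w')^2}+34\eta.$$

*Proof.* Let $Y$ be the input of the side containing stage $p$, and let $Y'$ be the other input. Write $Q_i=Q_{p,i}$, $V=Q_3Q_2Q_1$, $x=x_{p-1}$, and

$$G=(\Pi_w,x_0,\dots,x_{p-2}),\qquad G'=(\Pi_{w'},x_0,\dots,x_{p-2}).$$

Let $\mathcal K$ denote the columns read on the side of $Y$ in phase $w'$, or nothing if $w'=w$. Then:

- $G$ is a function of $G'$, and $x$ is a function of $(G,Y')$;
- $\mathcal K$ is a function of $(G,Y)$, because $G$ contains the schedule;
- $G'$ is a function of $(G,\mathcal K,Y')$.

Fix a $(p,w')$-admissible $g$. It is a function of $(G',Y',\omega,J)$.

*Step 1: replace $x$ by a resampled copy.* Use Lemma 4.1 with $(Q,Z,v)=(V,G',x)$ and empty index sets. Generate its list $\Xi_0$ from $(G',V)$, and put $D_0=\mathrm{span}\,\Xi_0$.

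Let $J_0$ be the index of the point nearest to $P_{D_0}x$ in an $\eta$-net of the unit ball of $D_0$. The net has at most $(3/\eta)^r$ points, so $H(J_0)\le\nu$. Generate $x'$ from $(G',Y,\Xi_0,J_0)$ according to the conditional law of $x$. Then

$$(G',Y,\Xi_0,J_0,x')\overset{d}=(G',Y,\Xi_0,J_0,x),\qquad|P_{D_0}(x-x')|\le2\eta.\tag{6}$$

Put $\mathcal R=(Y',\omega,x',J)$. By Lemma 5.3,

$$I(Y,\Xi_0;Y',\omega\mid G')=I(Y;Y'\mid G')\le\nu.$$

By the construction of $x'$ and (6),

$$I(Y,\Xi_0;x'\mid G',Y',\omega)\le I(Y,\Xi_0,J_0;x\mid G')\le I(Y;x\mid G')+H(J_0)\le2\nu.$$

Adding $H(J)$ yields

$$I(Y,\Xi_0;\mathcal R\mid G')\le6\nu.\tag{7}$$

Since $V$ is independent of $x_0,\dots,x_{p-2}$, we have $I(V;G')\le r\nu$. Also $I(V;x\mid G')\le\nu$, and $g,x,x'$ are functions of $(G',\mathcal R)$. By (6) and (7), Lemma 4.1 applies to both $v=x$ and $v=x'$, with the same $\Xi_0$ and with $\chi\le8\nu$.

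Whenever $\chi\le10\nu$, the error in Lemma 4.1 is at most $7\eta$. Splitting $x-x'$ along $D_0$ and $D_0^\perp$ therefore gives

$$\mathbb E\langle g,Vx\rangle\le\mathbb E\langle g,Vx'\rangle+16\eta.\tag{8}$$

*Step 2: discard the unread parts of $Q_1$ and $Q_3$.* Let $\mathcal N$ be any variable generated from $(G,Y)$ that determines $(G,\mathcal K)$. Then

$$\begin{aligned}I(Y;\mathcal R\mid\mathcal N)&\le I(Y,\mathcal N;\mathcal R\mid G,\mathcal K)=I(Y;\mathcal R\mid G,\mathcal K)\\&=I(Y;Y'\mid G,\mathcal K)+I(Y;\mathcal R\mid G',\mathcal K,Y')\\&\le I(Y;Y'\mid G)+I(Y;\mathcal R\mid G')\le7\nu.\end{aligned}\tag{9}$$

Note that $g$ is a function of $(\mathcal N,\mathcal R)$.

For $i=1,3$, let $K_i$ be the rows and columns of $Q_i$ revealed by $\mathcal K$, and let $W_i$ be the exposed subspace. The index sets are functions of $G$ and have size at most $\zeta m$ by Lemma 5.2. Write $Y_{-i}$ for $Y$ with $Q_i$ removed. As $Q_i$ is independent of $(Y_{-i},x_0,\dots,x_{p-2})$,

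$$I(Q_i;G,Y_{-i})\le H(\Pi_w)\le r\nu.$$

By (6), we also have $I(Y;x'\mid G)=I(Y;x\mid G)\le\nu$.

Apply Lemma 4.1 to $Q_1$, with $Z_1=(G,Y_{-1})$, $v=x'$ and test vector $(Q_3Q_2)^\top g$. Generate its list $\Xi_1$ from $(G,Y)$ and put $D_1=W_1+\mathrm{span}\,\Xi_1$. The three terms of $\chi$ are at most $\nu$, $\nu$ and $7\nu$. The last bound follows from (9) with $\mathcal N=(Z_1,K_1,\Xi_1)$.

Next apply the lemma to $Q_3$, with test vector $g$ and

$$Z_3=(G,Y_{-3},\Xi_1),\qquad v=Q_2Q_1P_{D_1}x'.$$

Generate its list $\Xi_3$ from $(G,Y,\Xi_1)$ and put $D_3=W_3+\mathrm{span}\,\Xi_3$. Here $v$ is a function of $(Z_3,x')$, and

$$I(Q_3;Z_3)\le r\nu+I(Y;\Xi_1\mid G)\le2r\nu,\qquad I(Q_3;v\mid Z_3)\le I(Y,\Xi_1;x'\mid G)\le\nu.$$

The third term of $\chi$ is at most $7\nu$ by (9) with $\mathcal N=(Z_3,K_3,\Xi_3)$. So $\chi\le10\nu$ again.

Let $T=Q_3P_{D_3}Q_2Q_1P_{D_1}$. Since

$$(V-T)x'=Q_3Q_2Q_1P_{D_1^\perp}x'+Q_3P_{D_3^\perp}Q_2Q_1P_{D_1}x',$$

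the two applications give

$$\mathbb E\langle g,Vx'\rangle\le\mathbb E\langle g,Tx'\rangle+14\eta.\tag{10}$$

*Step 3: separate old and new knowledge.* Let $\omega'$ be the randomness used to generate $\Xi_0,\Xi_1,\Xi_3$. It is independent of the inputs, and $T$ is a function of $(G,Y,\omega')$. The randomness used to generate $x'$ enters neither $g$ nor $T$. Averaging over it gives

$$\mathbb E\langle g,Tx'\rangle=\mathbb E\langle g,Tz\rangle\le\|Tz\|_{L^2},\tag{11}$$

where

$$z=\mathbb E[x\mid G',Y,\Xi_0,J_0]=\mathbb E[x\mid G',Y,\omega',J_0].$$

The last equality holds because $\omega'$ is independent of $x$ given $(G',Y,\Xi_0)$, and $J_0$ is a function of $(\Xi_0,x)$.

Put $T_0=Q_3P_{W_3}Q_2Q_1P_{W_1}$. The row space $D_*$ of $T-T_0$ has dimension at most $2r$. Let $J_1$ index the point nearest to $P_{D_*}x$ in an $\eta$-net of the unit ball of $D_*$, so that $H(J_1)\le2\nu$. Define

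$$\mu_0=\mathbb E[x\mid G,Y,\omega',J_1],\qquad\mu_1=\mathbb E[x\mid G',Y,\omega',J_0,J_1],\qquad\Delta=\mu_1-\mu_0.$$

After normalization, $\mu_0$ is $(p-1,w)$-admissible and $\mu_1$ is $(p-1,w')$-admissible. Since $\mathbb E\langle\mu_i,x\rangle=\|\mu_i\|_{L^2}^2$,

$$\|\mu_0\|_{L^2}\le\alpha_{p-1}(w),\qquad\|\mu_1\|_{L^2}\le\alpha_{p-1}(w').\tag{12}$$

Both $P_{D_*}\mu_0$ and $P_{D_*}\mu_1$ lie within $\eta$ of the same net point. As $T=T_0$ on $D_*^\perp$ and $\|T\|\le1$, we get $|T\Delta|\le\|T_0\||\Delta|+2\eta$. By Lemma 4.2, $\|T_0\|\le1/\sqrt2$ except with probability $e^{-m/20}\le20/m\le\eta^2$. Always $\|T_0\||\Delta|\le2$. Hence

$$\|T\Delta\|_{L^2}\le\|\Delta\|_{L^2}/\sqrt2+4\eta.$$

The increment $\Delta$ has mean zero given $(G,Y,\omega',J_1)$, which determines $T$ and $\mu_0$. Jensen's inequality and orthogonality now give

$$\begin{aligned}\|Tz\|_{L^2}\le\|T\mu_1\|_{L^2}&=\sqrt{\|T\mu_0\|_{L^2}^2+\|T\Delta\|_{L^2}^2}\\&\le\sqrt{\|\mu_0\|_{L^2}^2+\tfrac12\|\Delta\|_{L^2}^2}+4\eta\\&=\sqrt{\tfrac12\|\mu_0\|_{L^2}^2+\tfrac12\|\mu_1\|_{L^2}^2}+4\eta.\end{aligned}$$

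Combining this with (8) and (10)–(12) proves the lemma. ∎

In phase $w+1$, one of any two consecutive stages is guarded. Apply Lemma 5.4 to that stage with $w'=w+1$. Apply it to the other stage with equal times, where it reads $\alpha_p\le\alpha_{p-1}+34\eta$. In either order, for $p\ge3$,

$$\alpha_p(w+1)\le\sqrt{\tfrac12\alpha_{p-2}(w)^2+\tfrac12\alpha_{p-2}(w+1)^2}+68\eta.$$

Induction on $p$ then yields

$$\alpha_p(w)\le\sqrt{2^w(3/4)^{(p-2)/2}}+34p\eta.\tag{13}$$

The cases $p\le2$ follow from $\alpha_p\le1$, and the case $w=0$ follows from (5). The inductive step uses the triangle inequality in $\mathbb R^2$ and the identity $\frac12(2^w+2^{w+1})=\frac34\,2^{w+1}$.

We have $\bar w\le2cq/\gamma+2$, $\ell/2\ge q/64-1$ and $34\ell\eta<1/20$. For small $c$, (13) therefore implies

$$\alpha_p(\bar w)\le1/10\qquad(\ell/2\le p\le\ell).$$

It remains to turn this into an error bound. Form $\hat y$ from the output as in Lemma 5.1, and let $\hat g_p$ be a unit vector parallel to $\hat y_{4p}$. It is a function of $\Pi_{\bar w}$. Taking the sign of $\langle\hat g_p,x_p\rangle$ as the hint shows that $\mathbb E|\langle\hat g_p,x_p\rangle|\le1/10$ in the above range of $p$.

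Put $d_p=|y^\star_{4p}|^2=a^2\rho^{8p-2}$. As $y^\star_{4p}$ is parallel to $x_p$,

$$|\hat y-y^\star|^2\ge\sum_{p=\ell/2}^{\ell}d_p\big(1-|\langle\hat g_p,x_p\rangle|\big).$$

By Markov's inequality, the right side is at least $\frac12\sum_pd_p$ with probability at least $4/5$.

Since $e^{-4\sqrt\tau}\le\rho\le e^{-2\sqrt\tau}$ and $q/64\le\ell\le q/32$, we have $\sqrt{\epsilon/\delta}\le\rho^{4\ell}\le1/2$. Consequently,

$$\sum_{p=\ell/2}^\ell d_p\ge\delta\,\frac{1-\rho^2}{1-\rho^8}\,\rho^{4\ell}(1-\rho^{4\ell})\ge\frac{\sqrt{\delta\epsilon}}8>6\epsilon.$$

Thus $|\hat y-y^\star|^2\le3\epsilon$ has probability at most $1/5$. This contradicts Lemmas 5.1 and 5.2, and proves our main result.

**Theorem 5.5.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le n/6$, $0<\tau\le1/16$, $0<\delta\le1/2$, $0<\epsilon\le c\delta$ and $q=\tau^{-1/2}\log(\delta/\epsilon)$. Consider a two-sided column solver with record size $1\le C\le cn^2/q^7$ and schedule size $\Lambda\le cn/q^3$. If it succeeds with probability at least $1/2$ on every instance, then its worst-case cost exceeds*

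$$c\,n\,\tau^{-1/2}\log(\delta/\epsilon).$$

*This holds even if $\mathbf A$ is promised to be positive semidefinite.*

The limit on $C$ is optimal up to powers of $q$ and logarithms. With $O(n^2\log\frac n{\tau\epsilon})$ bits, a solver can record a sufficiently accurate copy of $\mathbf A$ in one pass.

## 6 CONSEQUENCES

In this section $k,\tau,\delta,\epsilon$ and the success probability are as in Theorem 5.5. We begin with the access model of Xu et al. (2017).

**Corollary 6.1.** *Partition the columns into $L\ge2$ equal blocks. Allow a solver to choose blocks adaptively and process each one arbitrarily, keeping $S$ bits between reads. If*

$$n^2/L\ge q^8(S+n\log_2L),$$

*then it needs more than $cLq$ block reads in the worst case. Conversely, $O(Lq)$ reads suffice with $O(nk(q+\log\frac n\epsilon))$ bits.*

*Proof.* Let $N_0$ consist of $\lfloor L/2\rfloor$ blocks. A solver with at most $cLq$ reads has cost at most $cnq$, record size at most $cLqS$ and schedule size at most $cLq\log_2L$, after padding short runs. This contradicts Theorem 5.5.

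For the upper bound we use classical Chebyshev iteration (Saad, 2011). Put $\tilde{\mathbf A}=(2\mathbf A+(2-\lambda)\mathbf I)/(2+\lambda)$. Its norm is at most $5$, its top $k$ eigenvalues are at least $1+2\tau/3$, and the others lie in $[-1,1]$. Let $\mathbf Z=\mathsf T_j(\tilde{\mathbf A})\mathbf X_0$, where $\mathsf T_j$ is the Chebyshev polynomial.

The squared tangents of the principal angles between $\mathbf X_0$ and $\mathbf U$ sum to at most $2\delta$. For $\mathbf Z$ the sum is at most

$$2\delta/\mathsf T_j(1+2\tau/3)^2\le8\delta(1+\sqrt\tau)^{-2j},$$

which is below $\epsilon/4$ for some $j=O(q)$. The three-term recurrence stores three $n\times k$ matrices and uses $L$ reads per product. Entries and rounding errors grow by at most $2^{O(j)}\mathrm{poly}(n)$, while $\sigma_{\min}(\mathbf Z)\ge1/\sqrt2$. So $O(q+\log\frac n\epsilon)$ bits per entry suffice. ∎

In finite precision, SVRRG-EIGS and VR-PCA with column blocks are solvers of this kind. Within the stated range, no choice of learning rate, momentum, retraction, vector transport or block selection rule brings their worst-case pass count below order $q$. In particular, a guarantee of $O((L+\tau^{-2})\log\frac1\epsilon)$ reads with an absolute constant is impossible.

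**Corollary 6.2.** *Suppose the columns to be read are chosen independently of the instance, with any joint distribution. More than $cnq$ column reads are needed in each of the following cases.*

1. *The solver reads batches of at least $b$ columns, scans each batch in index order with $S$ bits of memory, and $nb\ge2q^8S$.*
2. *The solver reads single columns and records at most $n/q^8$ bits after each read, where $n\ge q^8$.*

*Proof.* Here $\Lambda=0$. Take the sides to be the two halves of $[n]$. In the first case, a batch amounts to two steps with $S$-bit notes. In both cases, a cost of at most $cnq$ gives $C\le cn^2/q^7$. ∎

The second case covers randomized coordinate methods whose step is determined by $O(k)$ numbers computed from the sampled column, provided these numbers fit in $n/q^8$ bits.

**Corollary 6.3.** *Let $\kappa\ge16$, $0<\epsilon\le c$ and $q=\sqrt\kappa\log(1/\epsilon)$. The lower bounds of Theorem 5.5 and Corollaries 6.1 and 6.2 hold, under the same restrictions on the solver, for solving positive definite systems of condition number at most $\kappa$ to squared relative Euclidean error $\epsilon$.*

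*Proof.* Use the construction with $k=1$, $\tau=1/\kappa$, $\delta=1/2$ and target error $\delta\epsilon$. Let $\mathbf M_0$ be the restriction of $\mathbf M$ to $s=0$. Take the matrix $\mathbf M_0^\top\mathbf M_0$ on the layers and the identity elsewhere. Its spectrum lies in $[4\tau,4]$, and its columns reveal the same rows and columns of the links as before.

For the right-hand side $(ax_0,0,\dots,0)$, the solution is $y^\star$. A successful output has $|\hat y-y^\star|^2\le\epsilon|y^\star|^2\le\delta\epsilon$. The analysis in Section 5.1 uses success only through such an estimate, so it applies unchanged. ∎

## 7 CONCLUSION

When a column block is sufficiently larger than the memory, adaptive sampling and arbitrary processing improve the worst-case cost of Chebyshev iteration by at most a constant factor. In this regime, larger gains from variance reduction or Riemannian geometry must rely on structure beyond the norm and the eigengap.

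The result has limits. The power $q^8$ is not optimized, so the bounds are asymptotic. We do not obtain the additional $\log n$ factor expected from a cold start at constant accuracy. We also do not cover single-column steps that record a dense vector, or fully adaptive selection of single columns. A comparable bound for all memory-bounded single-column algorithms would go well beyond known time-space tradeoffs for general branching programs (Beame et al., 2003).
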